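\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tikz}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\crib}{\mathrm{crib}}
\newcommand{\step}[1]{\smallskip\noindent\underline{#1}}

\begin{document}
\title{Multi-terminal Strong Coordination Can Collapse under Arbitrarily Weak Noise without Encoder Co-operation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiple-access channel (MAC) that outputs a function $g$ of its inputs lets two encoders coordinate the action $Y=g(X_1,X_2)$ at one sample per channel use. We ask whether coding preserves this rate when the outputs are erased with a small probability $\delta$. Let the sources be independent and uniform, and let the table of $g$ have distinct rows and distinct columns. If one encoder cribs from the other, the answer is yes. Without co-operation, it is no whenever some row or column repeats an entry: one constant smaller than $1$ bounds the rate for all $\delta>0$, even with unlimited shared randomness. For the multiplexer with $\ell\ge2$ address bits, the rate falls from $1$ to at most $6(\log\ell)/\ell$, while cribbing attains $1-\delta$. For inner products it falls to $(1-\delta)/2$, in the limit of large dimension and large square field size. We also obtain a single-letter outer bound for every finite MAC followed by erasures, and every target whose sources are conditionally independent given the decoder's side information. The converses rest on analytic continuation of reversible Markov semigroups.
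\end{abstract}

\section{Introduction}
In \emph{strong coordination}~\cite{cpc}, the nodes of a network must produce actions whose joint law is close in total variation to an i.i.d.\ target. With one encoder and unlimited shared randomness, channel noise is harmless. The optimal number of samples per channel use is the capacity divided by the mutual information of the target~\cite{bsst,cuff}, so a little noise costs a little rate. This is what justifies modelling a channel by a noiseless link.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,font=\small,box/.style={draw,minimum height=7mm}]
\node[box] (e1) at (0,0.8) {Enc 1};
\node[box] (e2) at (0,-0.8) {Enc 2};
\node[box] (ch) at (1.7,0) {MAC};
\node[box] (er) at (3.5,0) {Erase $\delta$};
\node[box] (de) at (5.3,0) {Dec};
\draw[<-] (e1)--++(-0.9,0) node[left]{$X_1^k$};
\draw[<-] (e2)--++(-0.9,0) node[left]{$X_2^k$};
\draw[->,dashed] (e2)--node[left]{$J$}(e1);
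\draw[->] (e1)-|node[above,pos=0.3]{$\tilde X_1^n$}(ch);
\draw[->] (e2)-|node[below,pos=0.3]{$\tilde X_2^n$}(ch);
\draw[->] (ch)--node[above]{$Z^n$}(er);
\draw[->] (er)--node[above]{$\tilde Y^n$}(de);
\draw[<-] (de)--++(0,0.8) node[above]{$W^k$};
\draw[->] (de)--++(0.75,0) node[right]{$Y^k$};
\end{tikzpicture}
\caption{Coordination over a MAC followed by erasures. Cribbing is the case $J=\tilde X_2^n$.}\label{fig}
\end{figure}

With two encoders, the problem was studied over noiseless links in~\cite{kurri} and over noisy channels in~\cite{haddadpour}. Ramachandran, Oechtering and Skoglund~\cite{ros} asked what the encoders gain by cribbing~\cite{willems}. They gave an inner bound for noisy MACs and a converse for deterministic links, and showed that cribbing helps to simulate a two-input multiplexer over a perfect channel. We show that noise gives co-operation a further role: without it, correcting even a vanishing fraction of erasures can use up almost all of the channel.

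Our examples have deterministic targets, so they also concern computation over a MAC. There, linear codes make sums robust to noise~\cite{km,ng}. For most mismatched pairs of function and deterministic channel, computing a single value is about as hard as sending both arguments~\cite{knd}. In our examples the channel is perfectly matched to the function. If the sources are sent uncoded, one can see from~\cite{hk,or} that repairing a few erasures may be expensive. The difficulty is to rule out all block codes.

For products, a loss of one half is known among \emph{linear} codes, through the product Singleton bound~\cite{randriam,mz} and in coded computing~\cite{yma}. The converse of~\cite{yma} for general codes leaves a factor of two open. The multiplexer is related to locally decodable codes~\cite{kt} and their batch versions~\cite{rw,bz}, and our bound has the logarithmic form of the Katz--Trevisan bound~\cite{kt}. Those models have worst-case requests and corruptions. Here both are random, and the bound does not weaken as $\delta\to0$.

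\noindent\textbf{Main Contributions.}
For conditionally independent sources, we derive a single-letter outer bound that holds for every $\delta>0$ and can fail at $\delta=0$ (Theorem~\ref{thm:outer}). For a function of independent uniform sources over its own MAC, with no duplicate rows or columns, the rate is discontinuous at $\delta=0$ whenever the table is not a Latin rectangle. Cribbing always restores rates approaching $1$ (Theorem~\ref{thm:fragile}). For large multiplexers the loss is unbounded (Theorem~\ref{thm:mux}). For inner products the outer bound is asymptotically tight (Section~\ref{sec:example}).

The new step is the following. Tolerance of erasures forces a certain probability to vanish when a $\delta$ fraction of the block is resampled. This probability is a bounded analytic function of the amount of resampling. It therefore vanishes for every amount, and $\delta$ drops out of the argument.

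The other ingredients have precedents. Analyticity is used to propagate positivity of semigroups in~\cite{simon}. Dividing the channel uses between two parties is the standard argument against oblivious-transfer combiners~\cite{hknrr}. Our entropy integral is an area theorem~\cite{akb}, applied as in priority encoding~\cite{pet}. Hiding a set among random decoys and resampling it comes from proofs of the spread lemma~\cite{alwz,mnsz}.

\section{System Model}\label{sec:model}
All alphabets are finite, logarithms are to base two, and $h_b$ is the binary entropy function. A random subset has \emph{density} $t$ if it contains each element independently with probability $t$.

The sources $(X_1^k,X_2^k,W^k)$ are i.i.d.\ according to the marginal of a target p.m.f.\ $q_{X_1X_2WY}$. The resource is a memoryless MAC $p(z|\tilde x_1,\tilde x_2)$. Its outputs $Z_j$ are erased independently with probability $\delta\in[0,1)$, which gives $\tilde Y^n$ (Fig.~\ref{fig}). All three terminals share unlimited randomness $K$, independent of the sources. This includes the private and pairwise randomness of~\cite{ros}.

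\begin{defn}
A $(k,n,R)$ \emph{code} consists of three maps. Encoder~2 maps $(X_2^k,K)$ to $\tilde X_2^n$ and a message $J\in[1:2^{nR}]$. Encoder~1 maps $(X_1^k,J,K)$ to $\tilde X_1^n$. The decoder maps $(\tilde Y^n,W^k,K)$ to $Y^k$.
\end{defn}

\begin{defn}
A rate $\rho$ is \emph{achievable} if there are $(k,n,R)$ codes with $n\to\infty$, $k/n\to\rho$ and
\begin{equation}\label{eq:tv}
\|p_{X_1^kX_2^kW^kY^k}-q^{\otimes k}_{X_1X_2WY}\|_1\to0 .
\end{equation}
The supremum of the achievable rates is $C_\delta(R)$, and $C_\delta:=C_\delta(0)$. When $J=\tilde X_2^n$, the supremum is $C_\delta^{\crib}$.
\end{defn}

Call $y$ \emph{admissible} for $(x_1,x_2,w)$ if $q(x_1,x_2,w,y)>0$ or $q(x_1,x_2,w)=0$. Let $T$ be uniform on $[1:k]$ and independent of everything else. Then \eqref{eq:tv} implies
\begin{equation}\label{eq:eps}
\epsilon_n:=P\big(Y_T\text{ is inadmissible for }(X_{1T},X_{2T},W_T)\big)\to0 .
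\end{equation}
Some fixed value of $K$ does at least as well in \eqref{eq:eps}. Our main converses use only \eqref{eq:eps}, so they may assume deterministic codes. Our achievability proofs use no shared randomness.

\section{Main Results}
We begin with the outer bound. For $\cU\subseteq\cX_1$, call $(\cU,x_2,w)$ a \emph{conflict} if no $y$ is admissible for all the triples $(x_1,x_2,w)$ with $x_1\in\cU$. For $\lambda\ge0$, let
\begin{equation}\label{eq:gamma}
\Gamma_\lambda=\min\ I(X_1;U_1|U_2,W)+\lambda I(X_2;U_2|W).
\end{equation}
The minimum is over p.m.f.s
\begin{equation}\label{eq:pmf}
q(x_1,x_2,w)\,p(u_2|x_2,w)\,p(u_1|x_1,u_2,w)
\end{equation}
under which, almost surely, $U_c$ is a subset of $\cX_c$ containing $X_c$ for $c=1,2$, and no $(U_1,x_2,W)$ with $x_2\in U_2$ is a conflict. This is the cost of a two-message protocol of the kind studied in~\cite{or}.

For independent channel inputs with laws $p_1,p_2$, and for $\tau\in[0,1]$, let
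\begin{align*}
\Psi_{\lambda,\tau}(p_1,p_2)&=I(\tilde X_1;Z|\tilde X_2)+(1-\tau)^2H(\tilde X_1|\tilde X_2,Z)\\
&\quad+\lambda\tau^2H(\tilde X_2).
\end{align*}

\begin{theorem}[Outer Bound for Noisy MACs]\label{thm:outer}
Suppose $I(X_1;X_2|W)=0$ and $\delta>0$. Every achievable rate $\rho$ satisfies
\begin{equation}\label{eq:outer}
\rho\,\Gamma_\lambda\le\lambda R+(1-\delta)\max_{p_1,p_2}\Psi_{\lambda,\tau}(p_1,p_2)
\end{equation}
for all $\lambda\ge0$ and $\tau\in[0,1]$.
\end{theorem}

Put $a=H(\tilde X_1|\tilde X_2,Z)$ and $b=\lambda H(\tilde X_2)$. The endpoints $\tau\in\{0,1\}$ give bounds of cut-set type, in which the last two terms of $\Psi$ contribute $\min\{a,b\}$. The best interior $\tau$ lowers this to $ab/(a+b)$, however small $\delta$ is. The proof is in Section~\ref{sec:outer}.

Explicit erasures are not needed. Suppose some output letter of $p$ has positive probability under every input pair. For small $\delta$, the MAC $p$ is then obtained from another MAC $p'$ by replacing the output with that letter with probability $\delta$, and $p'\to p$ as $\delta\to0$. So $p$ itself obeys \eqref{eq:outer} with $\delta=0$. In particular this covers every MAC with full support.

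Next consider the \emph{matched problem} for a function $g$. Here $X_1,X_2$ are independent and uniform, $W=\varnothing$, the target is $Y=g(X_1,X_2)$, and the MAC is $Z=g(\tilde X_1,\tilde X_2)$. Uncoded transmission gives $C_0\ge1$. We view $g$ as a table with rows $x_1$ and columns $x_2$.

\begin{theorem}[Discontinuity at Zero Noise]\label{thm:fragile}
Let $g$ be non-constant, with distinct rows and distinct columns. In the matched problem:
\begin{enumerate}
\item[(a)] If some row or column repeats an entry, then $\sup_{\delta>0}C_\delta<1$.
\item[(b)] If $\iota(g(x_1,x_2))=\phi_1(x_1)+\phi_2(x_2)$ for maps into a finite abelian group, with $\iota$ injective, then $\liminf_{\delta\to0}C_\delta\ge1$.
\item[(c)] In all cases, $\liminf_{\delta\to0}C^{\crib}_\delta\ge1$.
\end{enumerate}
\end{theorem}

Part (b) is the scheme of~\cite{km,ng}, included for comparison. A Boolean table without repeated entries in any row or column has size at most $2\times2$. Hence, among Boolean tables as above that depend on both arguments, \emph{only XOR keeps its rate under weak noise}. We do not settle Latin rectangles that are not of the form (b), such as the tables of non-abelian groups. The proof is in Section~\ref{sec:fragile}.

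The jump can be almost the whole rate. In the \emph{multiplexer} with $\ell$ address bits, $x_1$ is a table of $2^\ell$ bits, $x_2\in[1:2^\ell]$ is an address, and $g(x_1,x_2)=x_1(x_2)$.

\begin{theorem}[Unbounded Gain from Cribbing]\label{thm:mux}
In the matched problem for the multiplexer, $C_0=1$ and $C_\delta^{\crib}=1-\delta$. If $\ell\ge2$, then for every $\delta>0$ and $R\ge0$,
\begin{equation}\label{eq:mux}
C_\delta(R)\le\max\left\{\frac{6\log\ell}{\ell},\ \sqrt{\frac{12R}{\ell}}\right\}.
\end{equation}
\end{theorem}

Thus cribbing gains nothing at $\delta=0$, while at any $\delta>0$ it gains a factor that grows without bound in $\ell$. Full cribbing carries $\ell$ bits per channel use. By \eqref{eq:mux}, a constant fraction of these is needed to keep the rate bounded away from zero. The proof is in Section~\ref{sec:mux}. We do not know whether \eqref{eq:mux} is tight.

\section{Example: Weak Noise Can Halve the Rate}\label{sec:example}
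We evaluate Theorem~\ref{thm:outer} with $R=0$, $\lambda=1$ and $\tau=1/2$. Since the inputs are independent,
\begin{equation}\label{eq:half}
\Psi_{1,1/2}=\tfrac34I(\tilde X_1;Z|\tilde X_2)+\tfrac14H(\tilde X_1)+\tfrac14H(\tilde X_2).
\end{equation}

\begin{example}
The target in~\cite[Example~1]{ros} is the multiplexer with $\ell=1$. Consider its matched problem. If $U_2$ is a singleton, each term of \eqref{eq:gamma} contributes at least one bit. Otherwise $U_1$ is a singleton, and the first term contributes two bits. So $\Gamma_1\ge2$, while \eqref{eq:half} is at most $3/2$. Therefore
\[
C_\delta\le\tfrac34(1-\delta)\qquad\text{for all }\delta>0 .
\]
To state this in the terms of~\cite{ros}, treat four samples and five channel uses as single letters. Without cribbing, the region of shared randomness rates is the whole quadrant at $\delta=0$ and is empty for every $\delta>0$. With cribbing, it is the whole quadrant for every $\delta<1/5$.
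\end{example}

\begin{example}\label{ex:ip}
Consider the matched problem for the inner product $g(x_1,x_2)=\langle x_1,x_2\rangle$ on $\mathbb F_Q^d$.
\end{example}

\begin{prop}\label{prop:ip}
In Example~\ref{ex:ip}, if $Q$ is a square and $\delta>0$, then
\[
\frac{1-\delta}{2}-\frac{2}{\sqrt Q-1}\le C_\delta\le(1-\delta)\Big(\frac12+\frac{3}{4d}\Big).
\]
\end{prop}
\begin{proof}
If a value of $U_2$ spans a subspace of dimension $r$, then $U_1$ lies in a coset of its orthogonal complement, which has dimension $d-r$. Hence
\[
H(X_2|U_2)+H(X_1|U_1,U_2)\le d\log Q,
\]
and so $\Gamma_1\ge d\log Q$. Also, \eqref{eq:half} is at most $(\frac34+\frac d2)\log Q$. Theorem~\ref{thm:outer} gives the upper bound. The lower bound is proved in Appendix~\ref{app:ag}.
\end{proof}

So the factor of two paid by polynomial interpolation codes is asymptotically unavoidable here, even for nonlinear codes and an arbitrarily small fraction of random erasures.

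\section{Proof of Theorem~\ref{thm:outer}}\label{sec:outer}
We use two classical facts.

\begin{fact}[Vitali]\label{fact:vitali}
Let $\Phi_n$ be holomorphic and uniformly bounded on a connected open subset of $\mathbb C$. If $\Phi_n\to0$ on a real interval of positive length in this set, then $\Phi_n\to0$ on the whole set.
\end{fact}

\begin{fact}[Stein {\cite[Ch.~III]{stein}}]\label{fact:stein}
Let $e^{-sL}$ be a Markov semigroup on a finite set, reversible for a p.m.f.\ $\mu$, and let $2\le r<\infty$. Then $e^{-sL}$ is a contraction on $L^r(\mu)$ for all complex $s$ with $|\arg s|<\pi/r$.
\end{fact}

\step{A Resampling Process:}
Let $(G,X,V^n)$ be random variables with $V_j\in\mathcal V$. Let $S\subseteq[1:n]$ be an independent set of density $t\in(0,1)$. Put $\xi_j=V_j$ for $j\in S$ and $\xi_j=*$ otherwise, and let $\xi=(G,\xi_1,\dots,\xi_n)$. Define
\[
u(t)=H(V_S|G,S),\qquad D(t)=u(t)-tu'(t).
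\]
The function $u$ is a polynomial with $u(0)=0$. Its derivative $u'(t)=\sum_jH(V_j|G,\xi_{\sim j})$ is nonnegative and nonincreasing, and $(u/t)'=-D/t^2$. Therefore
\begin{gather}
0\le D(t)\le\min\{u(1),\,tn\log|\mathcal V|\},\label{eq:D}\\
\sum_jH(V_j|G)=u'(0)=u(1)+\int_0^1\frac{D(t)}{t^2}\,dt.\label{eq:area}
\end{gather}

Start a process at $\xi(0)=\xi$, and give each coordinate a Poisson clock of rate one. When clock $j$ rings, toss a coin. With probability $1-t$, set $\xi_j=*$. Otherwise draw $\xi_j$ from the law of $V_j$ given $G$ and the current $\xi_{\sim j}$. At time $s$, draw a \emph{replica} $X^*$ from the law of $X$ given $\xi=\xi(s)$. The \emph{schedule} consists of $S$, the ring times and the coins.

\begin{lemma}\label{lem:process}
The process has the following properties.
\begin{enumerate}
\item[(a)] Condition on the schedule, and let $F$ be a set of coordinates whose clocks have not rung by time $s$. Then $(X^*,G,V_{S\cap F})$ has the same law as $(X,G,V_{S\cap F})$.
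\item[(b)] It is reversible, and
\[
I(X^*;\xi(0)|G)\le D(t)+e^{-s}n\log(|\mathcal V|+1).
\]
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:process}. We now write $A=\tilde X_1^n$ and $B=\tilde X_2^n$, and put
\[
G_1=(W^k,X_2^k,Z^n),\qquad G_2=(W^k,J).
\]
Given $G_2$, the sequences $A$ and $B$ are independent.

\begin{lemma}\label{lem:code}
Suppose $I(X_1;X_2|W)=0$ and $\delta>0$. Any deterministic $(k,n,R)$ codes with $k/n\to\rho$ and $\epsilon_n\to0$ satisfy
\begin{equation}\label{eq:code}
\rho\Gamma_\lambda\le\lambda R+\liminf_{n}\frac1n\sum_{j=1}^n\E\,\Psi_{\lambda,\tau}(p_{A_j|G_2},p_{B_j|G_2}).
\end{equation}
\end{lemma}

\begin{proof}
Assume $\rho>0$. Fix $t\in(0,1)$, let $S$ have density $t$, and put $\omega=(W^k,X_1^k,X_2^k,Z^n,S)$. We use two resampling processes.
\begin{itemize}
\item Process 1 has $(G,X,V^n)=(G_1,X_1^k,A)$ and initial set $S^c$, of density $1-t$.
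\item Process 2 has $(G,X,V^n)=(G_2,X_2^k,B)$ and initial set $S$, of density $t$.
\end{itemize}
Write $\xi^c$, $u_c$, $D_c$ and $X_c^*$ for the objects of process $c$. At time $s$, let
\[
\alpha_i(x_1)=P(X^*_{1i}=x_1|\omega),\quad\beta_i(x_2)=P(X^*_{2i}=x_2|\omega).
\]
Fix a nonempty $\cU\subseteq\cX_1$ and a letter $x_2$, and put $r=|\cU|+1$. Let $\chi$ indicate that $(\cU,x_2,W_T)$ is a conflict, and define
\[
\Phi_n(s)=\E\Big[\chi\,\beta_T(x_2)\prod_{x_1\in\cU}\alpha_T(x_1)\Big].
\]

\step{Short Times:}
We claim that $\Phi_n(s)\le\sqrt{\epsilon_n}$ whenever $e^{-rs}\ge1-\delta$. Run process 2 once, and run process 1 once for each $x_1\in\cU$, independently given $\omega$. Then $\Phi_n(s)$ is the probability that $\chi=1$ and each replica has its designated letter at position $T$.

Let $F$ be the set of coordinates that have rung in none of the $r$ runs. It has density $e^{-rs}$ and is independent of $\omega$. Thin it to a set $F'$ of density $1-\delta$. Let $Y^k$ be the decoder's output when exactly the positions in $F'$ are unerased. Its error probability in the sense of \eqref{eq:eps} is $\epsilon_n$. Let $\Theta$ consist of $F'$ and all the schedules, and put
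\[
\Pi=(\Theta,\,W^k,\,J,\,B_{F\cap S},\,Z_{F\cap S},\,A_{F\setminus S}).
\]
We make two observations.

(i) \emph{Given $\Pi$, each replica $X_c^*$ has the law of $X_c^k$.} For process 1 this is Lemma~\ref{lem:process}(a), since $\Pi$ is a function of $(\Theta,G_1,A_{F\setminus S})$. For process 2, that lemma gives the claim conditionally on $(\Theta,G_2,B_{F\cap S})$. The rest of $\Pi$ is generated from these variables using $X_1^k$ and the channel noise. Given $(\Theta,W^k)$, the latter two are independent of $(X_2^k,X_2^*)$, so the claim persists.

(ii) \emph{Given $\Pi$, $X_1^k$ is independent of $(X_2^k,Y^k)$.} The joint law of $(X_1^k,X_2^k,Z_{F\setminus S})$ given $\Pi$ is a product of two factors. The observations $A_{F\setminus S}$ and $Z_{F\cap S}$ enter the factor in $x_1^k$. The observations $J$ and $B_{F\cap S}$, and the channel law on $F\setminus S$, enter the factor in $(x_2^k,z_{F\setminus S})$. Finally, $Y^k$ is a function of $(\Pi,Z_{F\setminus S})$.

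Now let
\[
a=\min_{x_1\in\cU}P(X_{1T}=x_1|\Pi,T),\quad b=P(X_{2T}=x_2|\Pi,T).
\]
If $\chi=1$ and $X_{2T}=x_2$, then every output is inadmissible for some $x_1\in\cU$. So (ii) gives $\E[\chi ab]\le\epsilon_n$. By (i),
\[
\Phi_n(s)\le\E[\chi\min\{a,b\}]\le\E\sqrt{\chi ab}\le\sqrt{\epsilon_n}.
\]

\step{Analytic Continuation:}
Each $\alpha_i(x_1)$ and $\beta_i(x_2)$ has the form $(e^{-sL_c}f)(\xi^c(0))$. Here $e^{-sL_c}$ is the semigroup of process $c$, the function $f$ takes values in $[0,1]$, and $\xi^c(0)$ has the stationary law. So $\Phi_n$ is entire. By Fact~\ref{fact:stein} and H\"older's inequality, $|\Phi_n(s)|\le1$ for $|\arg s|<\pi/r$. Fact~\ref{fact:vitali} now gives
\begin{equation}\label{eq:alltimes}
\Phi_n(s)\to0\qquad\text{for every }s>0.
\end{equation}
The rest of the proof does not involve $\delta$.

\step{Single-Letterization:}
Fix $s$, and define
\[
U_{1i}=\{x_1:\alpha_i(x_1)\ge\gamma_n\},\quad U_{2i}=\{x_2:\beta_i(x_2)\ge\gamma_n\}.
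\]
Let $\gamma_n\to0$ so slowly that $\Phi_n(s)/\gamma_n^{|\cX_1|+1}\to0$ for each of the finitely many pairs $(\cU,x_2)$. This is possible by \eqref{eq:alltimes}. Then, with probability tending to one, no $(U_{1T},x_2,W_T)$ with $x_2\in U_{2T}$ is a conflict. Also $P(X^*_{cT}\notin U_{cT})\le\gamma_n|\cX_c|$.

By Lemma~\ref{lem:process}(a), $(X_2^*,W^k)$ has the law of $(X_2^k,W^k)$, and $(X_1^*,G_1,S)$ has the law of $(X_1^k,G_1,S)$. The sets $U_{2i}$ are functions of $(W^k,X_2^k,S)$. Hence $X^*_{1T}$ is independent of $U_{2T}$ given $W_T$. Glue the laws of $(W_T,U_{2T},X^*_{2T})$ and $(W_T,U_{2T},X^*_{1T},U_{1T})$ along $(W_T,U_{2T})$. The result has the form \eqref{eq:pmf}, and each of its limit points is feasible in \eqref{eq:gamma}.

Put $I_n=I(X_1^k;Z^n|W^k,X_2^k)$. The state $\xi^2(0)$ determines all the $U_{2i}$, and $\xi^1(0)$ determines all the $U_{1i}$ and $U_{2i}$. Each pair $(X_c^*,W^k)$ is i.i.d. So Lemma~\ref{lem:process}(b) gives
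\begin{align*}
kI(X^*_{2T};U_{2T}|W_T)&\le I(X_2^*;\xi^2(0)|W^k)\\
&\le nR+D_2(t)+O(ne^{-s}),\\
kI(X^*_{1T};U_{1T}|U_{2T},W_T)&\le I(X_1^*;\xi^1(0)|W^k)\\
&\le I_n+D_1(1-t)+O(ne^{-s}).
\end{align*}
The implied constants depend only on the input alphabets.

Pass to a subsequence that attains the limit inferior in \eqref{eq:code} and along which $I_n/n$ converges. Set
\[
\Delta=\rho\Gamma_\lambda-\lambda R-\lim I_n/n .
\]
Add the second bound above to $\lambda$ times the first. Letting $n\to\infty$ and then $s\to\infty$, we get
\begin{equation}\label{eq:key}
\liminf_n\frac{D_1(1-t)+\lambda D_2(t)}{n}\ge\Delta\quad\text{for all }t\in(0,1).
\end{equation}

\step{Integration over the Density:}
Let $t\to0$ and $t\to1$ in \eqref{eq:key}, and use \eqref{eq:D}. This gives $\liminf u_1(1)/n\ge\Delta$ and $\liminf\lambda u_2(1)/n\ge\Delta$. Moreover,
\[
\int_0^1\min\Big\{\frac{(1-\tau)^2}{(1-t)^2},\frac{\tau^2}{t^2}\Big\}dt=2\tau(1-\tau).
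\]
By \eqref{eq:area}, \eqref{eq:key} and Fatou's lemma,
\begin{align*}
&\liminf_n\tfrac1n\big[(1-\tau)^2u_1'(0)+\lambda\tau^2u_2'(0)\big]\\
&\qquad\ge\Delta\big[(1-\tau)^2+\tau^2+2\tau(1-\tau)\big]=\Delta .
\end{align*}
Finally, $u_2'(0)=\sum_jH(B_j|G_2)$ and $u_1'(0)\le\sum_jH(A_j|B_j,Z_j,G_2)$. Since the MAC is memoryless, $I_n\le\sum_jI(A_j;Z_j|B_j,G_2)$. Substituting these proves \eqref{eq:code}.
\end{proof}

It remains to obtain the factor $1-\delta$ in \eqref{eq:outer}. For $\delta_1<\delta$, produce the erasures in two independent rounds, with probabilities $\delta_1$ and $\delta_2>0$. By Markov's inequality and the law of large numbers, some outcome of the first round leaves $(1-\delta_1+o(1))n$ positions and has conditional error at most $2\epsilon_n$. Fix that outcome, delete the erased positions, and apply Lemma~\ref{lem:code} to the shortened codes. This gives \eqref{eq:outer} with $\delta_1$ in place of $\delta$. Let $\delta_1\to\delta$.\hfill$\square$

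\section{Proof of Theorem~\ref{thm:fragile}}\label{sec:fragile}
\step{Part (a):}
By symmetry, assume that a column repeats an entry. Then both alphabets have at least two letters. Put $H_c=\log|\cX_c|$.

We first show that $\Gamma_\lambda\ge H_1$ for large $\lambda$. If $U_2=\cX_2$, then $U_1$ is a singleton because the rows are distinct, and the first term of \eqref{eq:gamma} contributes $H_1$. For any other value of $U_2$, the second term contributes at least $\lambda\log\frac{|\cX_2|}{|\cX_2|-1}$. Fix $\lambda$ large enough for this to be at least $H_1$, and for the same argument to work with the encoders exchanged.

At uniform inputs, $\eta:=H(\tilde X_1|\tilde X_2,Z)>0$ and
\[
\Psi_{\lambda,\tau}=H_1-(2\tau-\tau^2)\eta+\lambda\tau^2H_2 .
\]
Fix $\tau>0$ so small that this is less than $H_1$. The sum $H(p_1)+H(p_2)$ is maximized only at uniform inputs. By compactness, for large enough $\mu$,
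\begin{align*}
\Lambda&:=\max_{p_1,p_2}\big\{\Psi_{\lambda,\tau}(p_1,p_2)+\mu H(p_1)+\mu H(p_2)\big\}\\
&<H_1+\mu(H_1+H_2).
\end{align*}
Now apply Lemma~\ref{lem:code} three times to the same codes, with $R=0$. Use it once with the chosen $\tau$. Use it once with $\tau=0$, where $\Psi_{\lambda,0}=H(p_1)$. Use it once more with $\tau=0$ and the encoders exchanged. Adding these with weights $1,\mu,\mu$ gives
\[
\rho\,[H_1+\mu(H_1+H_2)]\le\Lambda .
\]
Neither $\mu$ nor $\Lambda$ depends on $\delta$, which proves (a).

\step{Part (b):}
Let the group $\mathbb G$ have exponent $e$, and let $\delta<1/4$. A uniformly random $m\times k$ matrix over $\mathbb Z_e$ annihilates a given nonzero word of $\mathbb G^k$ with probability at most $2^{-m}$. Take
\[
m=\lceil k(h_b(2\delta)+2\delta\log|\mathbb G|)\rceil+1 .
\]
Then some matrix annihilates no nonzero word of weight at most $2\delta k$.

The encoders first send their sources uncoded. Encoder $c$ then sends the syndrome of $(\phi_c(X_{ci}))_i$. If $|\cX_c|=1$, there is nothing to send. Otherwise, a suitable fixed input at the other encoder gives it a binary erasure channel, so $O(m)$ further uses suffice. The sum of the two syndromes is the syndrome of $(\iota(Y_i))_i$, and it corrects up to $2\delta k$ erasures. The rate tends to $1$ as $\delta\to0$.

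\step{Part (c):}
After uncoded transmission, Encoder~1 knows $Y^k$ by cribbing. It identifies $\mathcal Y$ with a cyclic group and sends the syndrome of $Y^k$ as in (b). If $|\cX_1|=1$, Encoder~2 does so instead.\hfill$\square$

\section{Proof of Theorem~\ref{thm:mux}}\label{sec:mux}
The target $Y$ is a uniform bit determined by the sources, and $Z$ is binary. So the cut-set bound gives $\rho\le1-\delta$, with or without co-operation. Uncoded transmission attains this at $\delta=0$. With cribbing, Encoder~2 uses its addresses as channel inputs. Encoder~1 then computes $Y^k$ and sends it with an erasure code, using the all-zero and all-one tables. This attains $1-\delta$.

We now prove \eqref{eq:mux}. Take deterministic codes with $\epsilon_n\to0$ and $n/k\to\kappa=1/\rho\ge1$. We may assume $4\kappa\le\ell$, since otherwise $\rho<4/\ell$ and \eqref{eq:mux} holds. Put $M=2^\ell$ and $\sigma=X_2^k$.

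\step{Entropies of the Table Entries:}
Encoder~1 fills $nM$ binary \emph{cells}, indexed by $[1:n]\times[1:M]$. The channel reads the cells
\[
P(\sigma)=\{(j,\tilde X_{2j}(\sigma)):j\in[1:n]\}.
\]
Let $P_F(\sigma)$ be the part of this set with $j\in F$. Order the $kM$ source bits $X_{1i}(m)$ lexicographically. Fix a value of $J$ and a set $P$ of cells. Let $h_{i,m}(P)$ be the entropy of $X_{1i}(m)$ given the earlier source bits and the contents of $P$. We suppress the dependence on $J$, which is always evaluated at $J(\sigma)$.

Each $h_{i,m}$ is nonincreasing, with $h_{i,m}(\varnothing)=1$. Since a cell holds one bit, the chain rule gives
\begin{equation}\label{eq:incr}
\sum_{i,m}\big[h_{i,m}(P)-h_{i,m}(P\cup P')\big]\le|P'|.
\end{equation}
If $F$ has density at least $1-\delta$ and is independent of $\sigma$, then Fano's inequality gives
\begin{equation}\label{eq:fano}
\E\,h_{T,\sigma_T}(P_F(\sigma))\le h_b(\epsilon_n).
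\end{equation}

\step{Decoys and Analytic Continuation:}
Let $N$ be an independent set of cells of density $\theta<1/\kappa$. For $z\in[0,1]$, let $F\subseteq[1:n]$ be an independent set of density $z$. Form $N^z$ by keeping the rows $j\in F$ of $N$ and redrawing the other rows. Draw $\sigma^z$ from the conditional law of $\sigma$ given $J$ and the set $N^z\cup P(\sigma)$. Define
\[
\Phi_n(z)=\E\,h_{T,\sigma^z_T}\big(N\cup P(\sigma)\big).
\]
The replica $\sigma^z$ is uniform and independent of $F$, and $J(\sigma^z)=J(\sigma)$. Also $P(\sigma^z)\subseteq N^z\cup P(\sigma)$, and hence $P_F(\sigma^z)\subseteq N\cup P(\sigma)$. Applying \eqref{eq:fano} to $\sigma^z$ shows that $\Phi_n(z)\to0$ for $z\ge1-\delta$.

For fixed $(\sigma,T,m)$, the probability that $\sigma^z_T=m$ given $N^z$ is $f(N^z)$, for a $[0,1]$-valued function $f$ that does not depend on $z$. Let $f=\sum_ef_e$ be its orthogonal (Efron--Stein) decomposition by degree in the $n$ independent rows. Then
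\[
\E[f(N^z)|N]=\sum_ez^ef_e(N),
\]
and the right side has $L^2$ norm at most one for all complex $z$ with $|z|\le1$. By the Cauchy--Schwarz inequality, $\Phi_n$ is a polynomial bounded by $M$ on the unit disc. Fact~\ref{fact:vitali} gives
\begin{equation}\label{eq:zero}
\Phi_n(0)\to0 .
\end{equation}

\step{Analysis of the Rate:}
The pair $(\sigma,\sigma^0)$ is independent of $N$. Given $\sigma$, the law of $N^0\cup P(\sigma)$ has likelihood ratio $\theta^{-n}$, on its support, with respect to the law of $N$. Therefore
\begin{equation}\label{eq:info}
\begin{aligned}
I(\sigma^0;J,N)&\le nR,\\
I(\sigma^0;\sigma,N)&\le nR+n\log(1/\theta).
\end{aligned}
\end{equation}

We need a form of Fano's inequality. Let $\varphi_{i,m}\in[0,1]$ be functions of a random variable $V$, with $\E\sum_{i,m}\varphi_{i,m}\le\eta kM$ for some $\eta<1$. Then
\begin{equation}\label{eq:hit}
\E\,\varphi_{T,\sigma_T^0}\le\frac{I(\sigma^0;V)/k+1}{\log(1/\eta)} .
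\end{equation}
To see this, consider the test that accepts with probability $\varphi_{T,\sigma^0_T}$, and let $a$ be its acceptance probability. If $\sigma^0_T$ were independent of $(V,T)$, the test would accept with probability at most $\eta$. Data processing for relative entropy gives $a\log(1/\eta)-1\le I(\sigma^0_T;V|T)$. The right side is at most $I(\sigma^0;V)/k$, because the coordinates of $\sigma^0$ are independent.

We apply \eqref{eq:hit} twice, with $\eta$ supplied by \eqref{eq:incr}.
\begin{itemize}
\item Take $\varphi=1-h(N)$, $V=(J,N)$ and $\eta=\theta n/k$.
\item Take $\varphi=h(N)-h(N\cup P(\sigma))$, $V=(\sigma,N)$ and $\eta=n/(kM)$.
\end{itemize}
The two left sides add up to $1-\Phi_n(0)$. By \eqref{eq:zero} and \eqref{eq:info},
\[
1\le\frac{\kappa R+1}{\log(1/(\kappa\theta))}+\frac{\kappa R+\kappa\log(1/\theta)+1}{\ell-\log\kappa}.
\]
Choose $\log(1/\theta)=\log\kappa+2\kappa R+2$, so that the first term is $1/2$. Using $1\le\kappa\le\ell/4$, we get
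\begin{align*}
\ell&\le\log\kappa+2\kappa R+2\kappa(\log\kappa+2\kappa R+2)+2\\
&\le6\kappa^2R+3\kappa\log(4\kappa)\le6\kappa^2R+3\kappa\log\ell .
\end{align*}
One of the last two terms is at least $\ell/2$. This is \eqref{eq:mux}.\hfill$\square$

\appendices
\section{Proof of Lemma~\ref{lem:process}}\label{app:process}
The schedule determines the set $S(s)$ of revealed coordinates at each time. By induction over the rings, $G$ and the revealed values have the law of $(G,V_{S(s)})$ given the schedule. Indeed, each ring drops one coordinate and possibly draws it from its correct conditional law. The final draw extends this to the law of $(X,G,V_{S(s)})$. The coordinates in $S\cap F$ still hold their initial values, which proves (a).

A ring at $j$ redraws $\xi_j$ from its conditional law given $(G,\xi_{\sim j})$. So $L=\sum_j(\mathrm{Id}-E_j)$, where each $E_j$ is a conditional expectation. This operator is self-adjoint, so the process is reversible.

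For the bound in (b), note that
\begin{align*}
H(\xi|G)&=nh_b(t)+u(t),\\
\textstyle\sum_jH(\xi_j|G,\xi_{\sim j})&=nh_b(t)+tu'(t).
\end{align*}
Thus $D(t)$ is the conditional dual total correlation of $\xi$, and the estimate below parallels those in~\cite{austin}. Let
\[
\psi(s)=I(\xi(0);\xi(s)|G)=H(\xi|G)-H(\xi(s)|\xi(0)).
\]
One update at $j$ changes this information to $I(\xi(0);\xi_{\sim j}(s)|G)$. By convexity of relative entropy, for $s>0$,
\begin{align*}
\psi'(s)&\le\sum_j\big[I(\xi(0);\xi_{\sim j}(s)|G)-\psi(s)\big]\\
&=\sum_j\big[H(\xi_j(s)|\xi_{\sim j}(s),\xi(0))-H(\xi_j|G,\xi_{\sim j})\big]\\
&\le H(\xi(s)|\xi(0))-nh_b(t)-tu'(t)\\
&=D(t)-\psi(s).
\end{align*}
Hence $\psi(s)\le D(t)+e^{-s}\psi(0)$, where $\psi(0)\le n\log(|\mathcal V|+1)$. Data processing gives (b).

\section{Achievability Proof of Proposition~\ref{prop:ip}}\label{app:ag}
We use the standard multiplication property of algebraic-geometry codes, as in~\cite{cc}. For square $Q$, there are curves over $\mathbb F_Q$ of genus $\gamma$ with rational points $P_0,\dots,P_n$, such that $n\to\infty$ and $n/\gamma\to\sqrt Q-1$~\cite{gs}. Let $\mathcal L(a)$ be the space of functions whose only pole is at $P_0$, of order at most $a$.

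Assume that the claimed lower bound is positive. For small $\eta>0$, put
\[
a=\lfloor(1-\delta-\eta)n/2\rfloor,\qquad k=a-2\gamma+1 .
\]
By the Riemann--Roch theorem, evaluation at $P_1,\dots,P_k$ maps $\mathcal L(a)$ onto $\mathbb F_Q^k$. Encoder $c$ picks $f_c\in\mathcal L(a)^d$ with $f_c(P_i)=X_{ci}$ for $i\le k$, and sends $f_c(P_1),\dots,f_c(P_n)$.

The channel outputs are the values of $\langle f_1,f_2\rangle\in\mathcal L(2a)$, and any $2a+1$ of them determine this function. That many survive with probability tending to one. The decoder then evaluates the function at $P_1,\dots,P_k$. Finally,
\[
\frac kn\to\frac{1-\delta-\eta}{2}-\frac{2}{\sqrt Q-1},
\]
and $\eta$ is arbitrary.

\end{document}
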